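# THE CODERIVATIVE CRITERION FOR MONOTONICITY OF CONTINUOUS MAPPINGS IN NONREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chieu and Trang proved that a norm-to-weak\* continuous mapping $f:X\to X^*$ on an Asplund space is monotone if its Fréchet coderivative is positive semi-definite. They obtained the converse when $f$ is locally Lipschitz or $X$ is a Hilbert space. We prove the converse in every Banach space under one assumption containing both: locally, the measure of weak noncompactness of the image of a ball is at most a constant times the radius. This linear rate is optimal. For every nonreflexive space and every nondecreasing positive rate $\omega$ with $\omega(r)/r\to\infty$ as $r\downarrow0$, we construct a bounded, norm continuous, monotone mapping which obeys the rate $\omega$ and violates the coderivative condition at all points of a prescribed countable set. Hence the criterion is an equivalence for all norm-to-weak\* continuous mappings exactly when $X$ is reflexive. On a suitable space with separable dual, the counterexample is Hölder continuous of every order less than one.

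*Mathematics Subject Classification*: 49J52, 49J53, 47H05, 46B10.

*Key words and phrases*: Monotonicity, Coderivative, Positive semi-definiteness, Reflexivity, Measure of weak noncompactness.

## 1. Introduction

Monotonicity is a standing assumption in much of the theory of variational inequalities and of the algorithms that solve them, so it is useful to recognize it from infinitesimal data. For differentiable mappings on $\mathbb R^n$, the test is positive semi-definiteness of the Jacobian [17, Proposition 12.3].

Chieu and Trang [4] replaced the Jacobian by the Fréchet coderivative. For a norm-to-weak\* continuous mapping $f:X\to X^*$, their condition is

$$\langle u^*,u\rangle\ge0\qquad\forall x\in X,\ u\in X,\ u^*\in\widehat D^*f(x)(u).\tag{1.1}$$

By [4, Theorem 3.1], condition (1.1) implies monotonicity when $X$ is Asplund. The converse is obtained there in two cases, with unrelated proofs: $f$ is locally Lipschitz, or $X$ is a Hilbert space.

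The Hilbert case rests on an argument of Poliquin and Rockafellar [16], carried to infinite dimensions by Chieu and Huy [2]. Later, Chieu, Lee, Mordukhovich and Nghia [3] characterized maximal monotonicity of set-valued mappings by coderivatives and hypomonotonicity. Khanh, Khoa, Mordukhovich and Phat [12] did the same for local maximal monotonicity. These coderivative criteria are also set in Hilbert spaces. For related tests of convexity, see [15]. To our knowledge, it has remained undecided whether the converse in [4, Theorem 3.1] needs any additional assumption.

Our first aim is to *prove the converse in arbitrary Banach spaces under a hypothesis which contains both known cases*. Theorem 3.1 does so for mappings that are locally Lipschitz modulo weakly compact sets, in the sense of condition (W) below. It also gives an alternative pointwise hypothesis, and it covers strong monotonicity and, under (W), the mixed coderivative.

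The second aim is to *show that the Lipschitz rate in this hypothesis cannot be relaxed in any nonreflexive space*. Theorem 4.1 provides the counterexamples. They are single-valued, everywhere defined, bounded and norm continuous. They violate (1.1) in a direction $u$ belonging to $X$ itself, on a dense set of points if $X$ is separable. Theorem 4.2 shows that "locally Lipschitz" in [4, Theorem 3.1] cannot be replaced by Hölder continuity, or by any modulus of continuity $\omega$ with $\omega(r)/r\to\infty$ as $r\downarrow 0$.

Section 2 fixes the notation and records three known tools. The positive results are proved in Section 3. Section 4 contains the counterexamples and the resulting characterization of reflexivity.

## 2. Preliminaries

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$. We write $\langle x^*,\xi\rangle$ for the pairing of $x^*\in X^*$ with $\xi\in X^{**}$. The closed unit ball is $\mathbb B_X$, and $B(y,r)=y+r\mathbb B_X$. We put $t^+=\max\{t,0\}$. Standard facts on Banach spaces can be found in [8].

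Let $f:X\to X^*$ and $\varepsilon\ge0$. Following [14], for $u\in X^{**}$ we let $\widehat D^*_\varepsilon f(\bar x)(u)$ be the set of $u^*\in X^*$ such that

$$\limsup_{(x,f(x))\to(\bar x,f(\bar x))}\frac{\langle u^*,x-\bar x\rangle-\langle f(x)-f(\bar x),u\rangle}{\|x-\bar x\|+\|f(x)-f(\bar x)\|}\le\varepsilon,$$

the convergence being in norm. For $\varepsilon=0$ this is the *Fréchet coderivative* $\widehat D^*f(\bar x)(u)$. The *mixed coderivative* $D_M^*f(\bar x)(u)$ consists of the weak\* limits of sequences $u_k^*\in\widehat D^*_{\varepsilon_k}f(x_k)(u_k)$, where $\varepsilon_k\downarrow0$ and $(x_k,f(x_k),u_k)\to(\bar x,f(\bar x),u)$ in norm. It contains the Fréchet coderivative, and both are positively homogeneous in $u$.

For $\sigma\ge0$, we call $f$ *$\sigma$-monotone* if

$$\langle f(x)-f(y),x-y\rangle\ge\sigma\|x-y\|^2\qquad\forall x,y\in X.$$

The case $\sigma=0$ is ordinary monotonicity.

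The *Hausdorff measure of noncompactness* of $A\subset X^*$ and its *De Blasi measure of weak noncompactness* [6] are

$$\chi(A)=\inf\{\rho>0\mid A\subset K+\rho\mathbb B_{X^*}\text{ for some finite set }K\},$$

$$\beta(A)=\inf\{\rho>0\mid A\subset K+\rho\mathbb B_{X^*}\text{ for some weakly compact set }K\}.$$

Both equal $+\infty$ on unbounded sets, both are subadditive under sums of sets, and $\beta\le\chi$. We consider two conditions on $f$ at a point $\bar x$.

**(W)** There are $L>0$ and an open neighborhood $U$ of $\bar x$ such that $\beta(f(B(y,r)))\le Lr$ whenever $B(y,r)\subset U$.

**(C)** There is $L>0$ such that $\displaystyle\liminf_{r\downarrow0}r^{-1}\chi(f(B(\bar x,r)))<L$.

The first tool is a part of the approximate mean value theorem.

**Theorem 2.1.** (see [14, Theorem 3.49]). *Let $X$ be Asplund, let $\varphi:X\to\mathbb R$ be continuous, and let $a\ne b$. Then there are points $x_k$ and Fréchet subgradients $x_k^*\in\widehat\partial\varphi(x_k)$ with $\liminf_k\langle x_k^*,b-a\rangle\ge\varphi(b)-\varphi(a)$.*

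**Lemma 2.2.** *Let $f:X\to X^*$ be norm-to-weak\* continuous, and let $y\in X$, $p\in X^*$, $r>0$. For every finite-dimensional subspace $F\subset X$ there is $x_F\in y+r\mathbb B_F$ such that*

$$\langle f(x_F)-p,x_F-y\rangle=-r\|(f(x_F)-p)|_F\|.$$

*Proof.* The mapping $g(h)=(f(y+h)-p)|_F$ is continuous from $r\mathbb B_F$ to $F^*$. The Hartman–Stampacchia theorem [11] gives $h_F\in r\mathbb B_F$ with $\langle g(h_F),h-h_F\rangle\ge0$ for all $h\in r\mathbb B_F$. Take $x_F=y+h_F$. ∎

**Lemma 2.3.** *Let $K\subset X^*$ be weakly compact, let $y\in X$ and $\xi\in y+r\mathbb B_{X^{**}}$, and let $\delta>0$. Then there is $y'\in B(y,r)$ with $|\langle x^*,\xi-y'\rangle|\le\delta$ for all $x^*\in K$.*

*Proof.* By Goldstine's theorem, $\xi$ lies in the weak\* closure of the convex set $B(y,r)$. By the Mackey–Arens theorem, this is also its closure for uniform convergence on absolutely convex weakly compact subsets of $X^*$. By Krein's theorem, $K$ is contained in such a subset. ∎

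## 3. Coderivative and Monotonicity

Here is the positive result.

**Theorem 3.1.** *Let $X$ be a Banach space, let $f:X\to X^*$ be norm-to-weak\* continuous, and let $\sigma\ge0$.*

(a) *If $f$ is $\sigma$-monotone and satisfies* (W) *or* (C) *at $\bar x$, then*

$$\langle u^*,u\rangle\ge\sigma\|u\|^2\qquad\forall u\in X,\ u^*\in\widehat D^*f(\bar x)(u).\tag{3.1}$$

*Under* (W), *the same inequality holds for all $u\in X$ and $u^*\in D_M^*f(\bar x)(u)$.*

(b) *Suppose that $X$ is Asplund and that at each point $f$ satisfies* (W) *or* (C). *Then $f$ is $\sigma$-monotone if and only if* (3.1) *holds for every $\bar x\in X$.*

The next example describes the scope of the hypotheses.

**Example 3.2.** Suppose that $f=g+h$, where $g$ is locally Lipschitz and $h$ maps a neighborhood of each point into a weakly compact set. Neither summand has to be monotone. Then (W) holds everywhere.

This covers locally Lipschitz mappings. It also covers all norm-to-weak\* continuous mappings on reflexive spaces, because such mappings are locally bounded by the uniform boundedness principle. Thus both cases of [4, Theorem 3.1] are included.

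For an instance outside these two classes, take $X=c_0$, any locally Lipschitz $g:c_0\to\ell_1$, and $h(x)=(2^{-i}\operatorname{sgn}(x_i)|x_i|^{1/2})_i$. Then $g+h$ is Lipschitz on no nonempty open set.

Condition (C) holds at $\bar x$ if $f=g+h$, where $\|g(x)-g(\bar x)\|=O(\|x-\bar x\|)$ and $h$ maps a neighborhood of $\bar x$ into a norm compact set.

The proof of Theorem 3.1 uses three lemmas. Call $(\xi,q)\in X^{**}\times X^*$ *related to $f$* if

$$\langle f(z)-q,z-\xi\rangle\ge0\qquad\forall z\in X.$$

These pairs form the bidual extension studied by Gossez [9]. The first lemma produces related pairs by finite-dimensional approximation, in the manner of Debrunner and Flor [7].

**Lemma 3.3.** *Let $f$ be monotone, norm-to-weak\* continuous and bounded on $B(y,r)$, and let $p\in X^*$. Then there is a pair $(\xi,q)$ related to $f$ such that $\|\xi-y\|\le r$ and*

$$\inf_{z\in B(y,r)}\langle f(z)-p,z-v\rangle\le\langle q-p,y-v\rangle-r\|q-p\|\qquad\forall v\in X.\tag{3.2}$$

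*Proof.* Direct the finite-dimensional subspaces $F$ by inclusion. Take $x_F$ from Lemma 2.2 and put $g_F=f(x_F)-p$. Along a subnet, $x_F\to\xi$ weak\* in $X^{**}$ and $f(x_F)\to q$ weak\* in $X^*$. Clearly $\|\xi-y\|\le r$.

Each $h\in\mathbb B_X$ eventually belongs to $F$, and then $\langle g_F,x_F-y\rangle\le r\langle g_F,h\rangle$. Hence

$$\limsup_F\langle g_F,x_F-y\rangle\le-r\|q-p\|.\tag{3.3}$$

The left side of (3.2) is at most $\langle g_F,y-v\rangle+\langle g_F,x_F-y\rangle$, so (3.2) follows.

For $z\in X$, monotonicity gives

$$0\le\langle f(z)-p,z-x_F\rangle-\langle g_F,z-y\rangle+\langle g_F,x_F-y\rangle.$$

Pass to the upper limit, using (3.3) and $-r\|q-p\|\le\langle q-p,\xi-y\rangle$. The result is

$$0\le\langle f(z)-p,z-\xi\rangle-\langle q-p,z-\xi\rangle=\langle f(z)-q,z-\xi\rangle.\qquad∎$$

If $X$ is reflexive, the pair just obtained lies in the graph of $f$. In general we must return from the bidual to the graph, and this is where (W) is used. We proceed by successive approximation, as in proofs of Brøndsted–Rockafellar type theorems; compare [13].

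**Lemma 3.4.** *Let $f$ be monotone and norm-to-weak\* continuous, and let $L>0$. Suppose that $\beta(f(B(z,\rho)))\le L\rho$ for every ball $B(z,\rho)\subset B(y,2r)$. If $(\xi,q)$ is related to $f$ and $\|\xi-y\|\le r$, then there is $x\in B(y,2r)$ with $\|f(x)-q\|\le28Lr$.*

*Proof.* Put $r_k=2^{-k}r$ and $(y_0,\xi_0,q_0)=(y,\xi,q)$. We construct points $y_k\in X$ and related pairs $(\xi_k,q_k)$ such that

$$\|\xi_k-y_k\|\le r_k,\qquad\|y_{k+1}-y_k\|\le r_k,\qquad\|q_{k+1}-q_k\|\le14Lr_k.$$

The second inequality makes the balls $B(y_k,2r_k)$ decrease, so all of them lie in $B(y,2r)$.

Suppose that $(y_k,\xi_k,q_k)$ has been found. There is a weakly compact set $K$ with

$$f(B(y_k,2r_k))-q_k\subset K+3Lr_k\mathbb B_{X^*}.$$

By Lemma 2.3, choose $y_{k+1}\in B(y_k,r_k)$ such that $|\langle x^*,\xi_k-y_{k+1}\rangle|\le Lr_k^2$ for $x^*\in K$. Since $\|\xi_k-y_{k+1}\|\le2r_k$ and $(\xi_k,q_k)$ is related to $f$, every $z\in B(y_k,2r_k)$ satisfies

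$$\langle f(z)-q_k,z-y_{k+1}\rangle\ge\langle f(z)-q_k,\xi_k-y_{k+1}\rangle\ge-7Lr_k^2.$$

Apply Lemma 3.3 to the ball $B(y_{k+1},r_{k+1})$ with $p=q_k$, and take $v=y_{k+1}$ in (3.2). This yields a related pair $(\xi_{k+1},q_{k+1})$ with $\|\xi_{k+1}-y_{k+1}\|\le r_{k+1}$ and $r_{k+1}\|q_{k+1}-q_k\|\le7Lr_k^2$. The induction step is complete.

The sequences $(y_k)$ and $(\xi_k)$ converge in norm to the same point $x\in B(y,2r)$. The sequence $(q_k)$ converges in norm to some $\bar q$ with $\|\bar q-q\|\le28Lr$. Therefore $\langle f(z)-\bar q,z-x\rangle\ge0$ for all $z\in X$. Taking $z=x+th$ and letting $t\downarrow0$ gives $\langle f(x)-\bar q,h\rangle\ge0$ for all $h\in X$. Thus $f(x)=\bar q$. ∎

**Lemma 3.5.** *Let $f$ be $\sigma$-monotone and norm-to-weak\* continuous, and let* (W) *or* (C) *hold at $\bar x$ with constant $L$. If $u\in X$, $\|u\|=1$, $0\le\varepsilon<1/2$ and $u^*\in\widehat D_\varepsilon^*f(\bar x)(u)$, then*

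$$\langle u^*,u\rangle\ge\sigma(1-\varepsilon)^2-\varepsilon(2+2\|u^*\|+42L).$$

*Proof.* After translations, $\bar x=0$ and $f(0)=0$. Fix $\eta\in(\varepsilon,1/2)$. For all $x$ near $0$,

$$\langle u^*,x\rangle-\langle f(x),u\rangle\le\eta(\|x\|+\|f(x)\|).\tag{3.4}$$

Indeed, by definition there is $\delta>0$ such that (3.4) holds when $\|x\|+\|f(x)\|\le\delta$. At the remaining points the right side exceeds $\eta\delta$, whereas the left side tends to $0$ as $x\to0$.

We claim that there are arbitrarily small $t>0$ for which some $x\in X$ satisfies

$$\|x+tu\|\le2\eta t,\qquad-\langle f(x),u\rangle\ge\eta\|f(x)\|+\sigma(1-\eta)^2t-42L\eta t.\tag{3.5}$$

Put $y=-tu$ and $r=\eta t$. Then $B(y,2r)\subset B(0,2t)$, and

$$\langle f(z),z\rangle\ge\sigma(1-\eta)^2t^2\qquad\forall z\in B(y,r).\tag{3.6}$$

*Case 1.* (W) holds. Take any $t$ with $B(0,2t)\subset U$. Lemma 3.3 with $p=0$ and $v=0$, together with (3.6), gives a related pair $(\xi,q)$ such that $\|\xi-y\|\le r$ and

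$$-\langle q,u\rangle-\eta\|q\|\ge\sigma(1-\eta)^2t.$$

Lemma 3.4 gives $x\in B(y,2r)$ with $\|f(x)-q\|\le28L\eta t$. The left side of the last display is $\frac32$-Lipschitz in $q$, so (3.5) follows.

*Case 2.* (C) holds. For arbitrarily small $t$ there is a finite set $K$ with $f(B(0,2t))\subset K+2Lt\mathbb B_{X^*}$. Choose a finite-dimensional subspace $F$ such that $\|x^*|_F\|\ge\|x^*\|-Lt$ for all $x^*\in K$. Then $\|f(z)|_F\|\ge\|f(z)\|-5Lt$ on $B(0,2t)$. Let $x=x_F$ be given by Lemma 2.2 with $p=0$. By (3.6),

$$\sigma(1-\eta)^2t^2\le\langle f(x),x\rangle=-t\langle f(x),u\rangle-\eta t\|f(x)|_F\|,$$

and (3.5) follows again.

A point as in (3.5) satisfies $\|x\|\le2t$ and $\langle u^*,x\rangle\ge-t\langle u^*,u\rangle-2\eta t\|u^*\|$. Insert these estimates and (3.5) into (3.4). The terms $\eta\|f(x)\|$ cancel, and division by $t$ leaves

$$\langle u^*,u\rangle\ge\sigma(1-\eta)^2-\eta(2+2\|u^*\|+42L).$$

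Now let $\eta\downarrow\varepsilon$. ∎

*Proof of Theorem 3.1.* (a) The case $u=0$ is trivial, so by homogeneity we assume $\|u\|=1$. Lemma 3.5 with $\varepsilon=0$ gives (3.1).

Suppose that (W) holds and $u^*\in D_M^*f(\bar x)(u)$. Take $\varepsilon_k,x_k,u_k,u_k^*$ as in the definition of the mixed coderivative. Then $u_k^*\in\widehat D^*_{\varepsilon_k'}f(x_k)(u)$ with $\varepsilon_k'=\varepsilon_k+\|u_k-u\|\to0$. For large $k$, condition (W) holds at $x_k$ with the same $L$. The weak\* convergent sequence $(u_k^*)$ is bounded. Applying Lemma 3.5 at $x_k$ and passing to the limit gives $\langle u^*,u\rangle\ge\sigma$.

(b) Necessity follows from (a). Sufficiency comes from the mean value argument of [4], which uses neither (W) nor (C). Let $a\ne b$, $u=a-b$ and $\varphi=\langle f(\cdot),u\rangle$. Take $x_k,x_k^*$ from Theorem 2.1. Since $\widehat\partial\varphi(x_k)\subset\widehat D^*f(x_k)(u)$, condition (3.1) yields

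$$\langle f(b)-f(a),a-b\rangle=\varphi(b)-\varphi(a)\le\liminf_k\langle x_k^*,-u\rangle\le-\sigma\|a-b\|^2.$$

Thus $f$ is $\sigma$-monotone. ∎

**Corollary 3.6.** *Let $X$ be Asplund, let $\sigma\ge0$, and let $f:X\to X^*$ be norm-to-weak\* continuous and satisfy* (W) *at every point. Then $f$ is $\sigma$-monotone if and only if $\langle u^*,u\rangle\ge\sigma\|u\|^2$ for all $x,u\in X$ and $u^*\in D_M^*f(x)(u)$.*

*Proof.* Combine Theorem 3.1 with the inclusion $\widehat D^*f(x)(u)\subset D_M^*f(x)(u)$. ∎

## 4. Coderivative and Reflexivity

By a *non-Lipschitz rate* we mean a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(r)/r\to\infty$ as $r\downarrow0$. The next theorem shows that no such rate can replace the linear one in (W) or (C), in any nonreflexive space.

**Theorem 4.1.** *Let $X$ be a nonreflexive Banach space, $E\subset X$ a nonempty, at most countable set, and $\omega$ a non-Lipschitz rate. Let $u\in X$ and $u^*\in X^*$ satisfy $\langle u^*,u\rangle<0$. Then there is a norm-to-norm continuous monotone mapping $f:X\to X^*$ with bounded range such that:*

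(i) *$u^*\in\widehat D^*f(d)(u)$ for every $d\in E$;*

(ii) *$\chi(f(B(y,r)))\le\omega(r)$ for all $y\in X$ and $r>0$.*

*If $E=\{d\}$, one can also have $\|f(x)-f(d)\|\le\omega(\|x-d\|)$ for all $x\ne d$.*

If the space may be chosen, $\omega$ can be made a modulus of continuity without leaving the class of Asplund spaces.

**Theorem 4.2.** *For every non-Lipschitz rate $\omega$ there are a Banach space $X$ with separable dual, a monotone mapping $f:X\to X^*$ with bounded range, and $u\in X$, $u^*\in X^*$ with $\langle u^*,u\rangle=-1$, such that $f$ is norm-to-norm continuous,*

$$\|f(x)-f(x')\|\le\omega(\|x-x'\|)\qquad\forall x\ne x',$$

*and $u^*\in\widehat D^*f(d)(u)$ for all $d$ in a dense subset of $X$.*

For instance, let $\omega(r)=r\log(e/r)$ for $r\le1$ and $\omega(r)=1$ for $r>1$. The resulting mapping is Hölder continuous of every order less than one.

Triangular summation operators have been a source of nonreflexive pathologies since Gossez [10]; see also Bueno and Svaiter [1] and Yang's counterexample to the sum conjecture [20]. Our building block solves a variational inequality for such an operator. The solution is explicit: it is a discrete form of Skorokhod's reflection formula [18]. The proof of its monotonicity is modeled on the usual uniqueness argument for the reflection problem; see [19].

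For $b>0$ and $y\in\ell_\infty$, put

$$\lambda(y)=\Big(\sup_jy_j-b\Big)^+,\qquad W_0(y)=0,\qquad W_i(y)=\Big(\max_{j\le i}y_j-\lambda(y)\Big)^+\quad(i\ge1),$$

and define $Q_b(y)=(W_i(y)-W_{i-1}(y))_{i\ge1}$.

**Lemma 4.3.** *The sequence $Q_b(y)$ is nonnegative, and its sum is*

$$\theta(y)=\min\Big\{b,\Big(\sup_jy_j\Big)^+\Big\}.$$

*The function $\theta$ is $1$-Lipschitz and each $W_i$ is $2$-Lipschitz. The mapping $Q_b:\ell_\infty\to\ell_1$ is norm-to-norm continuous and satisfies*

$$\chi(Q_b(B(y,r)))\le3r,\qquad\langle Q_b(y)-Q_b(y'),y-y'\rangle\ge0$$

*for all $y,y'\in\ell_\infty$ and $r>0$, where $\chi$ is computed in $\ell_1$.*

*Proof.* The sequence $W_i(y)$ is nondecreasing with limit $(\sup_jy_j-\lambda(y))^+=\theta(y)$. The Lipschitz estimates are immediate from the formulas. Write $w,W_i,\lambda,\theta$ for the values of $Q_b,W_i,\lambda,\theta$ at $y$, and use primes for their values at $y'$.

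If $\|y-y'\|_\infty\le r$, then for every $n$,

$$\sum_{i>n}w_i'=\theta'-W_n'\le\theta-W_n+3r,\qquad\|w-w'\|_1\le(4n+3)r+2(\theta-W_n).$$

Since $\theta-W_n\to0$, the second inequality proves continuity at $y$. The first proves the bound on $\chi$, because the first $n$ coordinates of $w'$ range over a bounded subset of $\mathbb R^n$.

Next, $y_i\le\lambda+W_i$ for every $i$. Equality holds when $w_i>0$, since then $W_i>0$ and $y_i=\max_{j\le i}y_j$. The same is true for $y'$. Consequently,

$$\sum_i(w_i-w_i')(y_i-\lambda-W_i)\ge0,\qquad\sum_i(w_i'-w_i)(y_i'-\lambda'-W_i')\ge0.$$

Adding these inequalities and putting $V_i=W_i-W_i'$, we get

$$\langle w-w',y-y'\rangle\ge(\theta-\theta')(\lambda-\lambda')+\sum_i(V_i-V_{i-1})V_i.$$

The first term on the right is nonnegative because $\theta$ and $\lambda$ are nondecreasing functions of $\sup_jy_j$. The series is nonnegative because $V_0=0$ and $(V_i-V_{i-1})V_i\ge\frac12(V_i^2-V_{i-1}^2)$. ∎

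Nonreflexivity enters only through the following lemma.

**Lemma 4.4.** *Let $X$ be nonreflexive, and let $u\in X$, $u^*\in X^*$ satisfy $\langle u^*,u\rangle\ne0$. Then there are a sequence $(a_i)$ in $\mathbb B_{X^*}$ and $\zeta\in X^{**}$ such that*

$$\langle a_i,u\rangle=0,\quad\langle a_i,\zeta\rangle=1\quad\forall i,\qquad\langle u^*,\zeta\rangle=0,\qquad\sup_i\langle a_i,x\rangle\ge0\quad\forall x\in X.\tag{4.1}$$

*Proof.* The hyperplane $Y=\{x^*\mid\langle x^*,u\rangle=0\}$ is weak\* closed and nonreflexive. By the Eberlein–Šmulian theorem, $\frac12\mathbb B_Y$ contains a sequence $(y_i^*)$ with no weak cluster point. Let $y^*\in\frac12\mathbb B_Y$ be a weak\* cluster point of this sequence.

Since $y^*$ is not a weak cluster point, there is a finite symmetric set $\Lambda\subset X^{**}$ such that the sets

$$I_\zeta=\{i\mid\langle y_i^*-y^*,\zeta\rangle\ge1\},\qquad\zeta\in\Lambda,$$

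cover all large integers. For at least one $\zeta\in\Lambda$, the point $y^*$ is a weak\* cluster point of the subsequence indexed by $I_\zeta$. Pass to that subsequence and put

$$a_i=\frac{y_i^*-y^*}{\langle y_i^*-y^*,\zeta\rangle}.$$

The denominators are at least $1$. Hence $a_i\in\mathbb B_Y$ and $0$ is a weak\* cluster point of $(a_i)$. This gives all of (4.1) except $\langle u^*,\zeta\rangle=0$. We obtain that by subtracting a suitable multiple of $u$ from $\zeta$, which leaves $\langle a_i,\zeta\rangle$ unchanged. ∎

*Proof of Theorem 4.1.* Multiplying $u$ and $u^*$ by the same positive number, we may assume $\|u^*\|\le1$. Fix any $(a_i)\subset\mathbb B_{X^*}$ and $\zeta$ satisfying (4.1).

*Step 1: construction.* For $k\ge1$ define $A_k:X\to\ell_\infty$ and $\pi_k:X\to\mathbb R$ by

$$A_kx=(\langle ka_i+u^*,x\rangle)_{i\ge1},\qquad\pi_k(x)=\sup_i(A_kx)_i=k\sup_i\langle a_i,x\rangle+\langle u^*,x\rangle.$$

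Then $\|A_k\|\le2k$, and $\pi_k$ is sublinear and $2k$-Lipschitz. By (4.1),

$$\langle u^*,x\rangle\le\pi_1(x)\le\pi_2(x)\le\cdots\qquad\forall x\in X.\tag{4.2}$$

For $w\in\ell_1$ we have $A_k^*w=\sum_iw_i(ka_i+u^*)$, the series converging in norm.

Write $E=\{d_1,d_2,\dots\}$, with repetitions if necessary. Let $(c_k)$ be a sequence in $E$ in which every point of $E$ occurs infinitely often. Choose numbers $r_n$ decreasing strictly to $0$ such that

$$12n^3r\le2^{-n}\omega(r)\qquad\text{for }0<r\le r_n.\tag{4.3}$$

Then choose $b_k>0$ so small that

$$4kb_k\le2^{-k}\min\{1,\omega(r_k)\},\tag{4.4}$$

$$2k^2b_k\le2^{-k}\pi_k(d_j-c_k)\qquad\text{whenever }j\le k\text{ and }\pi_k(d_j-c_k)>0.\tag{4.5}$$

Define

$$f_k(x)=A_k^*Q_{b_k}(A_k(x-c_k)),\qquad f=\sum_{k=1}^\infty f_k.$$

By Lemma 4.3, each $f_k$ is monotone and norm-to-norm continuous, and $\|f_k(x)\|\le2kb_k\le2^{-k}$. Thus the series converges uniformly, and $f$ is monotone, norm-to-norm continuous and bounded.

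Put $\theta_k(x)=\min\{b_k,\pi_k(x-c_k)^+\}$. Lemma 4.3 and (4.1) give

$$\langle f(x),\zeta\rangle=\sum_kk\,\theta_k(x),\qquad\langle f(x),u\rangle=\langle u^*,u\rangle\sum_k\theta_k(x).\tag{4.6}$$

*Step 2: proof of* (i). Fix $d=d_j$, and put $\Delta_k(h)=\theta_k(d+h)-\theta_k(d)$. Subadditivity of $\pi_k$ yields

$$\Delta_k(h)\le\pi_k(h)^+.\tag{4.7}$$

We also need lower bounds. For every $k$, we have $k\Delta_k(h)\ge-2k^2\|h\|$. For $k\ge j$ we claim that

$$k\Delta_k(h)\ge-2^{-k}\|h\|.\tag{4.8}$$

Let $v=\pi_k(d-c_k)$. If $v\le0$, then $\theta_k(d)=0$ and $\Delta_k(h)\ge0$. If $v>0$, then $b_k\le v$ by (4.5). In that case $\theta_k(d)=b_k$ and

$$\theta_k(d+h)\ge\min\{b_k,(v-2k\|h\|)^+\}\ge\frac{b_k}{v}(v-2k\|h\|).$$

Thus $k\Delta_k(h)\ge-2k^2b_k\|h\|/v$, and (4.8) follows from (4.5).

Set $\Theta(h)=\sum_kk\,\Delta_k(h)^+$. By these lower bounds and the first identity in (4.6), there is a constant $C$, independent of $h$, such that

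$$\Theta(h)\le C\big(\|h\|+\|f(d+h)-f(d)\|\big).\tag{4.9}$$

Let $m\ge1$ be an integer, and choose $n\ge m^2$ with $c_n=d$. If $\|h\|\le b_n/(2n)$, then $\Delta_n(h)=\pi_n(h)^+$, and therefore $\pi_n(h)^+\le\Theta(h)/m^2$. By (4.2) and (4.7), for these $h$,

$$\langle u^*,h\rangle\le\frac{\Theta(h)}{m^2},\qquad\sum_k\Delta_k(h)\le m\,\pi_n(h)^++\sum_{k\ge m}\Delta_k(h)^+\le\frac{2\Theta(h)}m.$$

Combining this with the second identity in (4.6) and with (4.9), we obtain

$$\langle u^*,h\rangle-\langle f(d+h)-f(d),u\rangle\le\frac{C(1+2|\langle u^*,u\rangle|)}{m}\big(\|h\|+\|f(d+h)-f(d)\|\big)$$

whenever $\|h\|\le b_n/(2n)$. Since $m$ is arbitrary, $u^*\in\widehat D^*f(d)(u)$.

*Step 3: the rate.* If $r\le r_k$, Lemma 4.3 and (4.3) give

$$\chi(f_k(B(y,r)))\le3\|A_k\|^2r\le12k^2r\le2^{-k}\omega(r).$$

If $r\ge r_k$, then (4.4) gives

$$\operatorname{diam}f_k(X)\le4kb_k\le2^{-k}\omega(r).\tag{4.10}$$

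Assertion (ii) follows from the subadditivity of $\chi$ and the uniform convergence of the series.

Finally, let $E=\{d\}$ and $r=\|x-d\|>0$. Then $f_k(d)=0$ and $\|f_k(x)\|\le2k\theta_k(x)\le4k^2r$. Using (4.3) when $r\le r_k$ and (4.10) otherwise, we get $\|f_k(x)-f_k(d)\|\le2^{-k}\omega(r)$. Summation over $k$ proves the last assertion. ∎

*Proof of Theorem 4.2.* The space is obtained by a variant of the interpolation method of Davis, Figiel, Johnson and Pełczyński [5]. Choose $(r_n)$ as in (4.3), which involves only $\omega$, and put $\delta_n=2^{-n-1}\omega(r_{n+1})$.

Let $s_j=e_1+\dots+e_j\in c_0$, and let $H$ be the absolutely convex hull of $\{s_j\mid j\ge1\}$. For $n\ge1$, let $|\cdot|_n$ be the Minkowski functional of $nH+\delta_n\mathbb B_{c_0}$. It is an equivalent norm on $c_0$. Put $|\cdot|_0=\|\cdot\|_\infty$ and

$$Z=\{z\in c_0\mid|z|_n\to0\},\qquad\|z\|=\sup_{n\ge0}|z|_n.$$

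The map $z\mapsto(z,z,\dots)$ identifies $Z$ with a closed subspace of the $c_0$-sum of the spaces $(c_0,|\cdot|_n)$. That sum has separable dual, so $Z$ is a Banach space with separable dual. Since $|s_j|_n\le1/n$ for $n\ge1$, all $s_j$ belong to $\mathbb B_Z$.

Let $X=Z\times\mathbb R$ with the maximum norm. Define

$$\langle a_i,(z,t)\rangle=z_i,\qquad\langle u^*,(z,t)\rangle=t,\qquad u=(0,-1).$$

Let $\zeta\in X^{**}$ be a weak\* cluster point of the sequence $(s_j,0)$. Then $\|a_i\|\le1$, $\|u^*\|=1$, $\langle u^*,u\rangle=-1$, and (4.1) holds. Each $z\in\mathbb B_Z$ lies in the closure of $nH+\delta_n\mathbb B_{c_0}$ in $c_0$, so

$$\Big\|\sum_iv_ia_i\Big\|\le n\sup_j|v_1+\dots+v_j|+\delta_n\|v\|_1\qquad\forall v\in\ell_1,\ n\ge1.\tag{4.11}$$

Construct $f$ as in the preceding proof, using these data and a countable dense set $E\subset X$. Only the modulus of continuity remains to be checked. Let $r=\|x-x'\|>0$. It suffices to show that $\|f_k(x)-f_k(x')\|\le2^{-k}\omega(r)$ for every $k$.

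For $r\ge r_k$ this follows from (4.10). Otherwise, choose $n\ge k$ with $r_{n+1}\le r\le r_n$, and put

$$v=Q_{b_k}(A_k(x-c_k))-Q_{b_k}(A_k(x'-c_k)).$$

By Lemma 4.3, the partial sums of $v$ are bounded in absolute value by $4kr$. Moreover, $|\sum_iv_i|\le2kr$ and $\|v\|_1\le2b_k$. From (4.11), (4.4) and (4.3) we conclude that

$$\|f_k(x)-f_k(x')\|\le k(4nkr+2\delta_nb_k)+2kr\le6n^3r+\delta_n\le2^{-n}\omega(r)\le2^{-k}\omega(r).\qquad∎$$

We can now identify the spaces in which the criterion of [4] needs no additional hypothesis.

**Corollary 4.5.** *For a Banach space $X$, the following assertions are equivalent:*

(i) *$X$ is reflexive.*

(ii) *A norm-to-weak\* continuous mapping $f:X\to X^*$ is monotone if and only if it satisfies* (1.1).

(iii) *Every norm-to-norm continuous monotone mapping $f:X\to X^*$ with bounded range satisfies* (1.1).

*Proof.* Reflexive spaces are Asplund, so (i) implies (ii) by Theorem 3.1 and Example 3.2. Clearly (ii) implies (iii). Theorem 4.1 shows that (iii) fails when (i) does. ∎

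**Corollary 4.6.** *Let $X$ be a Banach space and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing and concave. The following assertions are equivalent:*

(i) *Condition* (1.1) *holds for every norm-to-weak\* continuous monotone mapping $f:X\to X^*$ such that $\beta(f(B(y,r)))\le\omega(r)$ for all $y\in X$ and $r>0$.*

(ii) *$X$ is reflexive, or $\sup_{r>0}\omega(r)/r<\infty$.*

*Proof.* Under (ii), each mapping in (i) satisfies (W) everywhere, and Theorem 3.1(a) applies. Suppose that (ii) fails. Concavity makes $\omega(r)/r$ nonincreasing, so $\omega$ is a non-Lipschitz rate. Since $\beta\le\chi$, the mapping of Theorem 4.1 contradicts (i). ∎

**Remark 4.7.** The optimality proved here concerns the rate in (W) and (C). We do not claim that an individual monotone mapping satisfying (1.1) must satisfy one of these conditions. We also do not know whether $\chi$ can be replaced by $\beta$ in the pointwise condition (C).
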